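# A SHORT PROOF OF SENSITIVE DISCOUNT OPTIMALITY FOR NESTED LINEAR PROGRAMS IN ERGODIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avrachenkov and Altman showed that, in a finite completely ergodic Markov decision process, nested linear programs yield n-discount optimal policies for every n. We give a short proof of this theorem and its converse. It rests on one identity: up to a term independent of the policy, each truncation of the model factors one power of the interest rate out of the discounted reward. The proof uses no deviation matrix, no linear programming duality and no separate result on bias optimality. For the same class of models, a dimension count and Blackwell's existence theorem then show that N programs suffice for Blackwell optimality, where N is the number of states.

Key Words: Markov decision processes, n-discount optimality, Blackwell optimality, nested linear programs.

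## 1. INTRODUCTION

Consider a Markov decision process (MDP) with states $S=\{1,\dots,N\}$, finite nonempty action sets $A(i)$, transition probabilities $p_{iaj}$ and rewards $r_{ia}$. A *policy* will always be stationary, and may be randomized: it chooses action $a$ in state $i$ with probability $\pi_{ia}$. Its transition matrix and reward vector have entries

$$P(\pi)_{ij}=\sum_a \pi_{ia}p_{iaj},\qquad r(\pi)_i=\sum_a\pi_{ia}r_{ia}.$$

Vectors are compared componentwise, and $e$ is the column of ones. As in [1], the model is *completely ergodic* throughout.

**Assumption 1.1** *The matrix $P(\pi)$ is irreducible for every policy $\pi$.*

Thus $P(\pi)$ has a unique stationary distribution $\mu(\pi)$, a row vector with positive entries. The *average reward* from every initial state is $g(\pi)=\mu(\pi)r(\pi)$.

For an interest rate $\rho>0$ put

$$R^\rho(\pi)=\big((1+\rho)I-P(\pi)\big)^{-1}=\sum_{t\ge0}(1+\rho)^{-t-1}P(\pi)^t .$$

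The *discounted reward* is $v^\rho(\pi)=(1+\rho)u^\rho(\pi)$, where $u^\rho(\pi)=R^\rho(\pi)r(\pi)$. For small $\rho$ there is a Laurent expansion

$$u^\rho(\pi)=\sum_{k\ge-1}\rho^k y_k(\pi),\qquad y_{-1}(\pi)=g(\pi)e. \tag{1}$$

Indeed, the matrix $\rho R^\rho$ is rational in $\rho$ and stochastic for $\rho>0$, so it has no pole at $0$. Letting $\rho\downarrow0$ in $\rho R^\rho((1+\rho)I-P)=\rho I$ shows that each row of its limit is $\mu$. The coefficients in (1) define the sensitive criteria, and we need no further information about them.

**Definition 1.1** *A policy is average optimal, or $(-1)$-discount optimal, if it maximizes $g(\pi)$. For $n\ge0$, a policy is $n$-discount optimal if it is $(n-1)$-discount optimal and maximizes every component of $y_n$ among the $(n-1)$-discount optimal policies. The case $n=0$ is called bias optimality.*

**Definition 1.2** *A policy $\pi_*$ is Blackwell optimal if, for some $\rho_0>0$, the inequality $v^\rho(\pi_*)\ge v^\rho(\pi)$ holds for all policies $\pi$ and all $0<\rho\le\rho_0$.*

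These criteria are due to Blackwell [2] and Veinott [14], and the expansion (1) to Miller and Veinott [8]. Treating the bias as the average reward of a second model goes back to Veinott [13]. Linear programming methods for the bias were given by Fox [6], Denardo [4] and Kallenberg [7], and Denardo [5] also decomposed the higher criteria into successive subproblems. Avrachenkov and Altman [1] formulated the nested programs studied here and proved them correct at every order. O'Sullivan and Veinott [10] later obtained a polynomial-time method without Assumption 1.1.

Our contribution is a simpler proof of the main theorem of [1], which is Theorem 4.1 there. The original proof takes the bias case from [7]. Its induction step uses the correspondence between policies and basic dual solutions, complementary slackness, the expression of $y_n$ through powers of the deviation matrix, and the known existence of $n$-discount optimal policies. Sections 2 and 3 below use none of these. The other usual route to sensitive optimality solves nested optimality equations and compares policies through their residuals at several orders [3, 11, 12]. We avoid that comparison too, because a policy with a nonzero residual is discarded on its average reward alone, before the next order is examined.

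The identity we use is not new in itself. Lemma 3.1 is an instance of the familiar change of rewards by a potential (see, e.g., [9]), and its iterate (7) is closely related to Sladký's expansion of the expected reward [12]. The point is that this identity and one elementary lemma on the primal program make up the whole proof.

Section 2 proves that lemma, and Section 3 proves the main theorem. Section 4, on which the main theorem does not depend, treats the dual programs and the stopping rules of [1]. Section 5 concludes.

## 2. THE AVERAGE OPTIMALITY

The primal program for the average reward, in the variables $\tilde g\in\mathbb R$ and $\tilde h\in\mathbb R^N$, is

$$\min\ \tilde g \tag{2}$$

$$\text{s.t.}\qquad s_{ia}:=\tilde g+\tilde h_i-\sum_j p_{iaj}\tilde h_j-r_{ia}\ \ge\ 0,\qquad i\in S,\ a\in A(i).$$

Call an action $a\in A(i)$ *tight* if its slack $s_{ia}$ is zero. Summing the slacks with weights $\mu_i(\pi)\pi_{ia}$ cancels $\tilde h$, since $\mu(\pi)P(\pi)=\mu(\pi)$. Hence, for every feasible solution and every policy,

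$$\tilde g-g(\pi)=\sum_{i,a}\mu_i(\pi)\pi_{ia}s_{ia}\ \ge\ 0. \tag{3}$$

So (2) is bounded below. It is also feasible (take $\tilde h=0$ and $\tilde g$ large), and therefore has an optimal solution.

**Lemma 2.1** *Under Assumption 1.1, for every optimal solution of (2),*

*(i) each state has a tight action, and*

*(ii) a policy is average optimal if and only if it uses only tight actions.*

PROOF: (i) Choose an optimal solution for which the set $U$ of states with no tight action has the largest size. We must show that $U$ is empty, so suppose it is not. We have $U\ne S$, since otherwise $\tilde g$ could be decreased. Some state $k\notin U$ has $\sum_{j\in U}p_{kaj}>0$ for all $a\in A(k)$, since otherwise some deterministic policy would never leave $S\setminus U$.

Subtract a small $\varepsilon>0$ from $\tilde h_j$ for all $j\in U$. The slacks at states of $U$ stay positive, and each slack $s_{ia}$ with $i\notin U$ increases by $\varepsilon\sum_{j\in U}p_{iaj}\ge0$. The new solution is optimal and has no tight action on $U\cup\{k\}$, a contradiction.

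(ii) Since all $\mu_i(\pi)$ are positive, (3) gives $g(\pi)\le\tilde g$, with equality exactly when $\pi$ uses only tight actions. By (i), such a policy exists. □

## 3. THE BIAS AND N-DISCOUNT OPTIMALITY

We recall the truncated models $M_n$ of [1]. They all have the original states and transition probabilities. The model $M_{-1}$ is the original MDP, with $A_{-1}(i)=A(i)$ and $r^{(-1)}=r$. Given $M_n$, with action sets $A_n(i)$ and rewards $r^{(n)}$, let $(g^{(n)},h^{(n)})$ be *any* optimal solution of its program (2). The model $M_{n+1}$ keeps the tight actions and has reward $-h^{(n)}$:

$$A_{n+1}(i)=\Big\{a\in A_n(i)\ \Big|\ g^{(n)}+h^{(n)}_i-\sum_jp_{iaj}h^{(n)}_j=r^{(n)}_{ia}\Big\},\qquad r^{(n+1)}_{ia}=-h^{(n)}_i. \tag{4}$$

These sets are nonempty by Lemma 2.1(i). Every policy of $M_{n+1}$ is a policy of $M_n$, so Assumption 1.1 is inherited and the construction can be continued.

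Let $\Pi_n$ be the set of policies of $M_n$, so that $\Pi_{-1}\supseteq\Pi_0\supseteq\cdots$. For $\pi\in\Pi_n$ put $u_n^\rho(\pi)=R^\rho(\pi)r^{(n)}(\pi)$, and let $g_n(\pi)=\mu(\pi)r^{(n)}(\pi)$ be the average reward of $\pi$ in $M_n$.

**Lemma 3.1** *For $k\ge-1$, $\pi\in\Pi_{k+1}$ and $\rho>0$,*

$$u_k^\rho(\pi)=\rho^{-1}g^{(k)}e+h^{(k)}+\rho\,u_{k+1}^\rho(\pi). \tag{5}$$

PROOF: Averaging the equality in (4) over the actions of $\pi$ gives

$$r^{(k)}(\pi)=g^{(k)}e+(I-P(\pi))h^{(k)}. \tag{6}$$

The right side equals $g^{(k)}e+\big((1+\rho)I-P(\pi)\big)h^{(k)}+\rho\,r^{(k+1)}(\pi)$. Multiply by $R^\rho(\pi)$ and use $R^\rho(\pi)e=\rho^{-1}e$. □

**Theorem 3.1** *Under Assumption 1.1, for every $n\ge-1$ and every policy $\pi$, the following are equivalent:*

*(a) $\pi$ is $n$-discount optimal for the original MDP;*

*(b) $\pi$ is an average optimal policy of $M_n$;*

*(c) $\pi\in\Pi_{n+1}$.*

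*In particular, deterministic $n$-discount optimal policies exist. For $n\ge0$, the optimal value of $y_n$ is $h^{(n-1)}+g^{(n)}e$.*

PROOF: Lemma 2.1(ii), applied to $M_n$, says that (b) and (c) are equivalent. We prove that (a) and (b) are equivalent by induction. For $n=-1$ this is the definition.

Let $n\ge0$. By the induction hypothesis, the $(n-1)$-discount optimal policies are exactly those in $\Pi_n$. For such a policy, (5) applies with $k=-1,\dots,n-1$ and gives

$$u^\rho(\pi)=\sum_{k=-1}^{n-1}\big(\rho^kg^{(k)}e+\rho^{k+1}h^{(k)}\big)+\rho^{n+1}u_n^\rho(\pi). \tag{7}$$

By (1) for $M_n$, we have $u_n^\rho(\pi)=\rho^{-1}g_n(\pi)e+O(1)$. The coefficient of $\rho^n$ in (7) is therefore

$$y_n(\pi)=h^{(n-1)}+g_n(\pi)e .$$

The first term does not depend on $\pi$. So a policy maximizes $y_n$ over $\Pi_n$ exactly when it maximizes $g_n$ over $\Pi_n$, which is the equivalence of (a) and (b).

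Finally, $\Pi_{n+1}$ contains a deterministic policy by Lemma 2.1(i), and $g_n(\pi)=g^{(n)}$ on $\Pi_{n+1}$ by (3). □

The implication from (b) to (a) is Theorem 3.1 of [1] for $n=0$ and Theorem 4.1 of [1] for $n\ge1$.

## 4. THE COMPUTATION OF BLACKWELL OPTIMAL POLICIES

In this section we use Blackwell's existence theorem [2]: *every MDP with finitely many states and actions has a Blackwell optimal deterministic policy.*

Any Blackwell optimal policy $\pi_*$ is $n$-discount optimal for all $n$. For $n=-1$ this follows from (1). If $\pi_*$ and $\pi$ are both $(n-1)$-discount optimal, their coefficients agree below order $n$. Dividing $u^\rho(\pi_*)-u^\rho(\pi)\ge0$ by $\rho^n$ and letting $\rho\downarrow0$ then gives $y_n(\pi_*)\ge y_n(\pi)$. By Theorem 3.1,

$$\text{every Blackwell optimal policy lies in every }\Pi_n. \tag{8}$$

The algorithm of [1] reads its policies from the dual program of $M_n$,

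$$\max\ \sum_{i,a}r^{(n)}_{ia}x_{ia} \tag{9}$$

$$\text{s.t.}\qquad\sum_{i,a}(\delta_{ij}-p_{iaj})x_{ia}=0\ \ (j\in S),\qquad\sum_{i,a}x_{ia}=1,\qquad x_{ia}\ge0,$$

where $a$ ranges over $A_n(i)$. The classical correspondence between policies and dual solutions [7, 11] translates Theorem 3.1 into this form. We include its proof.

**Proposition 4.1** *Under Assumption 1.1, the formula $x_{ia}=\mu_i(\pi)\pi_{ia}$ is a bijection from the $n$-discount optimal policies onto the optimal solutions of (9). Basic optimal solutions come from deterministic policies. If there is only one basic optimal solution, its policy is Blackwell optimal.*

PROOF: For $\pi\in\Pi_n$ the formula gives a feasible $x$ with objective value $g_n(\pi)$. This $x$ determines $\pi$, because all $\mu_i(\pi)$ are positive. Conversely, any feasible $x$ can be written as $x_{ia}=m_i\pi_{ia}$ with $m_i=\sum_ax_{ia}$ and $\pi\in\Pi_n$. The constraints say that $m$ is a stationary distribution of $P(\pi)$, so $m=\mu(\pi)$. Theorem 3.1 now gives the first claim.

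The first $N$ equations in (9) sum to zero, so a basic solution has at most $N$ positive entries. It has at least one in each state, and hence exactly one.

The feasible set is a bounded polytope, so a unique basic optimal solution is the only optimal solution. Then $\Pi_{n+1}$ has a single element, which is Blackwell optimal by Blackwell's theorem and (8). □

To stop at $n=N-2$, the paper [1] quotes a theorem of Veinott [15]. For completely ergodic models this bound follows from (6), by a linear dependence argument of the kind used in [8, 15].

**Theorem 4.1** *Let Assumption 1.1 hold and let $n\ge-1$. Suppose that $e,h^{(-1)},\dots,h^{(n)}$ are linearly dependent, as they must be if $n\ge N-2$. Then the policies in $\Pi_{n+1}$ all have the same discounted reward for each $\rho>0$, and they are exactly the Blackwell optimal policies.*

PROOF: Let $W$ be the span of $e$ and the vectors $h^{(k)}$ with $0\le k\le n$. For $\pi\in\Pi_{n+1}$, equation (6) gives

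$$(P(\pi)-I)e=0,\qquad(P(\pi)-I)h^{(k)}=h^{(k-1)}+g^{(k)}e\quad(0\le k\le n). \tag{10}$$

By linear dependence, some $h^{(m)}$ with $-1\le m\le n$ lies in the span of $e,h^{(m+1)},\dots,h^{(n)}$. If $m\ge0$, applying $P(\pi)-I$ shows that the same holds for $m-1$. Hence $h^{(-1)}\in W$.

By (10), $P(\pi)$ therefore maps $W$ into itself, and its restriction to $W$ is the same for all $\pi\in\Pi_{n+1}$. So the vectors $P(\pi)^th^{(-1)}$, $t\ge0$, do not depend on $\pi\in\Pi_{n+1}$. Neither does $u_0^\rho(\pi)=-R^\rho(\pi)h^{(-1)}$, nor, by (5), does $u^\rho(\pi)$.

By (8), $\Pi_{n+1}$ contains all the Blackwell optimal policies, and there is at least one. Since its members have equal discounted rewards, all of them are Blackwell optimal. □

The procedure of [1] can thus be run with the primal programs alone.

**Algorithm:**

1. Start with $n=-1$.
2. Solve (2) for $M_n$ and form $M_{n+1}$ by (4). Every policy of $M_{n+1}$ is $n$-discount optimal.
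3. If every $A_{n+1}(i)$ is a singleton, or if $e,h^{(-1)},\dots,h^{(n)}$ are linearly dependent, stop. Every policy of $M_{n+1}$ is then Blackwell optimal.
4. Otherwise replace $n$ by $n+1$ and go to Step 2.

The algorithm stops with $n\le N-2$, after at most $N$ linear programs.

## 5. CONCLUSIONS

The theorem of Avrachenkov and Altman follows from two facts about a single truncation. It retains exactly the average optimal policies (Lemma 2.1). On those policies it shifts the Laurent expansion by one order, up to a term common to all of them (Lemma 3.1). The second fact is algebraic and needs no ergodicity. The first relies on Assumption 1.1, since (3) does not detect slack at a transient state, and we make no claim for models with transient states or several ergodic classes.

## 6. REFERENCES

[1] K. E. Avrachenkov and E. Altman, "Sensitive discount optimality via nested linear programs for ergodic Markov decision processes", *Proc. Information, Decision and Control (IDC '99)*, IEEE, pp. 53-58, 1999.

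[2] D. Blackwell, "Discrete dynamic programming", *Ann. Math. Stat.*, **33**, pp. 719-726, 1962.

[3] V. Boone and A. Tuynman, "Towards Blackwell optimality: Bellman optimality is all you can get", arXiv:2510.13476, 2025.

[4] E. V. Denardo, "Computing a bias-optimal policy in a discrete-time Markov decision problem", *Oper. Res.*, **18**, pp. 279-289, 1970.

[5] E. V. Denardo, "Markov renewal programs with small interest rates", *Ann. Math. Stat.*, **42**, pp. 477-496, 1971.

[6] B. L. Fox, "(g, w)-optima in Markov renewal programs", *Management Sci.*, **15**, pp. 210-212, 1968.

[7] L. C. M. Kallenberg, *Linear programming and finite Markovian control problems*, Mathematical Centre Tracts 148, Amsterdam, 1983.

[8] B. L. Miller and A. F. Veinott, Jr., "Discrete dynamic programming with a small interest rate", *Ann. Math. Stat.*, **40**, pp. 366-370, 1969.

[9] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: theory and application to reward shaping", *Proc. 16th International Conference on Machine Learning*, pp. 278-287, 1999.

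[10] M. O'Sullivan and A. F. Veinott, Jr., "Polynomial-time computation of strong and n-present-value optimal policies in Markov decision chains", *Math. Oper. Res.*, **42**, pp. 577-598, 2017.

[11] M. L. Puterman, *Markov decision processes*, John Wiley & Sons, New York, 1994.

[12] K. Sladký, "On the set of optimal controls for Markov chains with rewards", *Kybernetika*, **10**, pp. 350-367, 1974.

[13] A. F. Veinott, Jr., "On finding optimal policies in discrete dynamic programming with no discounting", *Ann. Math. Stat.*, **37**, pp. 1284-1294, 1966.

[14] A. F. Veinott, Jr., "Discrete dynamic programming with sensitive discount optimality criteria", *Ann. Math. Stat.*, **40**, pp. 1635-1660, 1969.

[15] A. F. Veinott, Jr., "Markov decision chains", in *Studies in Optimization*, eds. G. B. Dantzig and B. C. Eaves, pp. 124-159, 1974.
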